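# Exploding Policy Gradients in QPLEX Decision Processes: Worst-Case and Typical Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A QPLEX decision process replaces a controlled queue by a small nonlinear Markov chain and differentiates that chain exactly. In a dynamic pricing experiment, Dieker, Hackman, Wang, and Yan found the resulting ascent directions to be almost those of the true queue. We determine how badly this agreement can fail. In their model with $n\ge2$ servers and no service-level penalty, the gradient grows by at most a factor $\sqrt n$ per period, in the norm used by their stopping rule. For large $n$, a factor $c\sqrt n$ is attained with constant, sufficiently heavy demand and service durations equal to two.

Our main result shows that exponential growth is also typical in an overloaded loss system. Fix any bounded service distribution other than the constant 1, and let the controller either reject all arrivals or accept a Poisson stream of rate at least $2n$. For large $n$ and horizons $T\ge(\log n)^2$, all but a fraction $e^{-T}$ of the policies in any interior box of fixed size have a QPLEX gradient of size at least $(cn^{1/(4k)})^T$. Here $k$ is the first duration at which the service hazard rate changes. The true partial derivatives are $O(n)$, uniformly in $T$. For service durations equal to two, the exponent $1/(4k)=1/8$ is optimal.

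## 1 Introduction

This paper studies the accuracy of policy gradients computed from a deterministic approximation of a queue. With general service durations, the exact state of an $n$-server queue includes the remaining duration of every customer in service. QPLEX [2] keeps only the joint law of the customer count and one remaining duration. At each step it treats the remaining durations as independent given the count.

Dieker, Hackman, Wang, and Yan [1] add actions and rewards to obtain a *QPLEX decision process*, and they show how to compute its policy gradient without sampling. On a three-server pricing instance, their ascent direction stays within $2^\circ$ of the true one, and the two lengths agree to about half a percent [1, Section 5.1.4]. It is natural to ask for a theorem behind this observation. A modest goal would be an error bound that is polynomial in the horizon $T$, at least for most policies in queues that forget their past quickly.

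We show that no such bound exists. All our results concern the pricing model of [1], started empty and without a service-level penalty.

First, we find the worst-case growth rate up to a constant factor. For $n\ge2$, the gradient grows by at most $\sqrt n$ per period in the norm of the stopping rule of [1] (Theorem 1). For large $n$ and sufficiently heavy demand, a simple congestion-pricing policy attains $c\sqrt n$ (Theorem 2).

Second, we show that exponential growth needs no tuning of the policy or of the service distribution. Theorem 3, the main result, treats admission control in a loss system with arrival rate at least $2n$. It covers every bounded service distribution except the constant 1. For large $n$ and $T\ge(\log n)^2$, all but a fraction $e^{-T}$ of the policies in any interior box of fixed size have a QPLEX gradient of size $n^{\Omega(T)}$. Yet the true queue forgets its past in an expected time that is bounded independently of $n$ and $T$. The exponent we obtain is optimal for service durations equal to two (Proposition 5).

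Third, exponential growth already occurs with two servers when demand is heavy enough (Proposition 6). With one server QPLEX is exact.

These results do not contradict the theorems or the experiments of [1]. Our instances have heavier overload than theirs, and the number of servers required by Theorem 3 may be very large. We also do not claim that their algorithm, started exactly at the uniform policy, visits the policies with large gradients.

### 1.1 Literature Review

**Exploding gradients.** Derivatives taken along simulated trajectories can grow exponentially when the simulated dynamics are chaotic [3, 4, 5]. Parmas et al. [3] observe in experiments that approximating the state distribution by moment matching avoids this problem. Here the situation is reversed: the queue is stable, and the distributional approximation creates the instability. We know of no earlier upper or lower bound on the growth of QPLEX gradients.

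**Closure approximations.** Schnoerr, Sanguinetti, and Grima [6] show numerically that moment closures of reaction networks can have spurious oscillations and multiple steady states. Independence approximations of Boolean networks and cellular automata iterate Bernstein polynomials, which are chaotic for suitable rules [7, 8]. Such polynomials also underlie probability amplification. The $\sqrt n$ limit on one amplification step goes back to Moore and Shannon [9], and our two-server example realizes the golden-ratio map of Valiant [10]. The same binomial mechanism drives our results. What is new is a proof that it compounds inside QPLEX, at an explicit rate, for most policies and a general service distribution.

**Random perturbations.** Using fresh randomness to prevent cancellation in a product of Jacobians is a known route to positive Lyapunov exponents; see Blumenthal, Xue, and Young [11]. We take this randomness from the policy, and we control cancellation with the Carbery–Wright inequality [12].

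### 1.2 Notation and Terminology

For a vector $v$, we write $|v|$ for its $\ell^1$ norm and $\langle v\rangle$ for the sum of its entries. The first unit vector is $e_1$. We put
$$\beta_z(x)=\binom nz x^z(1-x)^{n-z}.$$
A dot denotes the derivative with respect to one specified policy parameter. Positive constants $c,C$ may change from line to line. They never depend on $n$, $T$, or the arrival rates. Logarithms are natural.

### 1.3 Organization

Section 2 recalls the model. Section 3 treats the worst case, and Section 4 treats typical policies. Section 5 gives the two-server example. The proofs are in the appendix.

## 2 The Dynamic Pricing Model

### 2.1 Problem Description

There are $n$ servers and $b$ waiting places, and the system starts empty. Service durations are independent with pmf $g$ on $\{1,\dots,L\}$, where $g(L)>0$. The *label* of a customer in service is its remaining duration.

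In period $t\in\{0,\dots,T-1\}$, the controller sees the customer count $z$ and picks a price $a$ from a finite set with probability $\theta^{(t)}_z(a)$. Customers with label 1 leave, and the other labels decrease by one. A Poisson number of customers then arrives, with a mean determined by $t$ and $a$. They are admitted while there is room, and each admitted customer pays $a$. Free servers start serving any waiting customers. There may also be waiting and terminal costs. We write $J^{\rm exact}$ for the expected total reward.

### 2.2 The QPLEX Approximation

QPLEX maintains a pmf $\mu^{(t)}(z,\ell)$ on counts and labels. The kernel of [1, Section 4.2] describes the following experiment.

1. Draw a count $z$ from $\mu^{(t)}$.
2. Give the customers in service independent labels with pmf $\mu^{(t)}(\cdot\mid z)$.
3. Run one period of the true queue.
4. Record the new count and the label of a uniformly chosen customer in service. If there is none, draw the label from $g$.

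The law of the recorded pair is $\mu^{(t+1)}$. The QPLEX objective $J$ is the sum of the expected rewards in these experiments, including the terminal reward.

### 2.3 The Size of the Gradient

The backward scheme of [1] computes functions $\overline Q^{(t)}_z$ such that
$$\frac{\partial J}{\partial\theta^{(t)}_z(a)}=\mu^{(t)}(z)\,\overline Q^{(t)}_z(a).\tag{1}$$
Their exponentiated Q-ascent algorithm multiplies $\theta^{(t)}_z(a)$ by $\exp(\eta\overline Q^{(t)}_z(a))$ and normalizes. It stops when
$$\Gamma=\sum_{t=0}^{T-1}\Gamma_t,\qquad \Gamma_t=\sum_z\mu^{(t)}(z)\operatorname{Var}_{A\sim\theta^{(t)}_z}\big(\overline Q^{(t)}_z(A)\big),$$
is small. The quantity $\Gamma$ is the squared gradient norm in their block-diagonal Fisher metric. By (1), it is also the derivative of $J$ along the update at $\eta=0$.

Suppose that at some $(t,z)$ the policy uses two prices, with probabilities $p$ and $1-p$. Then (1) gives
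$$\Gamma\ge p(1-p)\,(\partial J/\partial p)^2.\tag{2}$$

## 3 Worst-Case Growth

The second step of the QPLEX experiment turns one label into as many as $n$ independent labels. This multiplies Fisher information by at most $n$, and no other step increases it.

**Theorem 1.** *Suppose that each one-period reward and the terminal reward take values in intervals of length $r$. For every instance and policy,*
$$\sqrt{\Gamma_t}\le r\sum_{s=0}^{T-t-1}n^{s/2}.$$
*In particular, $\Gamma\le24\,r^2n^{T-1}$ if $n\ge2$.*

A constant fraction of this amplification can be realized in every period.

**Theorem 2.** *Let $b=0$, let all service durations equal two, and let there be no costs. Offer the prices $1,2,3$, with constant arrival rates $\lambda$, $n/4$, and $0$, respectively. There are absolute constants $c,n_0>0$ such that for each $n\ge n_0$ some policy has the following properties.*

1. *From time 2 on, it does not depend on time. It charges 1 when a server is idle and randomizes between 2 and 3 when the system is full.*
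2. *For every $T\ge4$ and all sufficiently large $\lambda$, depending on $n$ and $T$, it has $\Gamma\ge(cn)^{T-1}$.*

In this instance $J^{\rm exact}$ lies in $[0,2nT]$ and is affine in each $\theta^{(t)}_z$. Its derivative when probability is moved between two prices is therefore at most $2nT$ in absolute value.

## 4 Typical Policies

The policy in Theorem 2 is tuned to place QPLEX at an unstable steady state. This section removes the tuning.

### 4.1 Preliminaries

The *admission instance* has $b=0$, no costs, and two actions. *Reject* has arrival rate 0. *Accept* has price 1 and arrival rate $\lambda\ge2n$. A policy is an array of acceptance probabilities $p^{(t)}_z$.

For $0<\delta\le1/3$, a *$\delta$-box* is a product of intervals of length $\delta$ contained in $[\delta,1-\delta]$, with one interval for each $(t,z)$. One example is the box centered at the uniform policy.

For $L\ge2$, define
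$$k=\min\{\ell:\ g(\ell)\ne g(1)(1-g(1))^{\ell-1}\}.$$
This is the first duration at which the hazard rate differs from $g(1)$. Since $g(1)<1$, the first $L$ geometric probabilities sum to less than one, so $2\le k\le L$. The distributions Uni and BB of [1] have $k=2$, while UniM and UniH have $k=11$ and $k=16$.

### 4.2 Exponential Growth

**Theorem 3.** *Fix $g$ with $L\ge2$ and fix $\delta\in(0,1/3]$. There are $c,n_0>0$, depending only on $g$ and $\delta$, such that the following holds in the admission instance for all $n\ge n_0$, $\lambda\ge2n$, and $T\ge(\log n)^2$. In every $\delta$-box, outside a set of relative volume at most $e^{-T}$,*
$$\left|\frac{\partial J}{\partial p^{(L)}_n}\right|\ge\big(c\,n^{1/(4k)}\big)^T.\tag{3}$$
*At every policy in the box, and for all $(t,z)$,*
$$\left|\frac{\partial J^{\rm exact}}{\partial p^{(t)}_z}\right|\le n(1+L\delta^{-L}).\tag{4}$$

Neither $n$ nor $\lambda$ has to grow with $T$, so a single instance serves for all long horizons.

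The mechanism is as follows. Let $x$ be the probability that a customer in a full system stays another period. A rejection spreads the count according to $\beta_z(x)$. A perturbation $\dot x$ changes about $\sqrt n$ of these probabilities, each by order $\dot x$. Weighting them by irregular acceptance probabilities leaves a net change of order $n^{1/4}\dot x$ in the mass that returns to the full state.

The returning mass has a different label profile, because its servers were refilled late. In the true queue, only the weights of a mixture have changed. QPLEX converts this into a change in the common label distribution of all $n$ customers. That change reaches $x$ after $k$ periods in total, and the amplification repeats. Most of the proof consists of showing that perturbations at other counts and labels cannot cancel it.

**Corollary 4.** *In the setting of Theorem 3, let $G$ be the right-hand side of (3).*

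1. *Wherever (3) holds, $\Gamma\ge\delta^2G^2$. A Q-ascent step from such a policy that achieves half of its first-order gain $\eta\Gamma$ must have $\eta\le2nT/(\delta G)^2$.*
2. *Consider the segments that cross the box parallel to the $p^{(L)}_n$ axis. On all but a fraction $2e^{-T}$ of them, the restriction of $J$ has at least $\delta G/(4nT)$ local maxima. The restriction of $J^{\rm exact}$ is affine.*

### 4.3 Sharpness

**Proposition 5.** *In the admission instance, let all service durations equal two, so that $k=2$. Draw the policy uniformly from a $\delta$-box whose intervals do not depend on $z$. There is $C=C(\delta)$ such that, for all large $n$ and all $T\ge3$,*
$$\limsup_{\lambda\to\infty}\ \mathbb E\left|\frac{\partial J}{\partial p^{(2)}_n}\right|\le n\,(Cn^{1/8})^T.$$

Since Theorem 3 is uniform in $\lambda\ge2n$, its exponent cannot be increased for this service distribution.

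## 5 A Two-Server Example

Take the admission instance with $n=2$ and service durations equal to two. Accept with probability $q$ at time 0, and accept at time 1. From time 2 on, repeat three decisions: reject; accept only if the system is full; accept.

**Proposition 6.** *Let $q=(3-\sqrt5)/2$ and $T\in\{4,7,10,\dots\}$. As $\lambda\to\infty$,*
$$|\partial J/\partial q|\to2(\sqrt5-1)^{(T-1)/3},\qquad|\partial J^{\rm exact}/\partial q|\to2.$$

## A Proofs

### A.1 Proof of Theorem 1

Fix $t$. For every $z$, perturb $\theta^{(t)}_z$ in the direction
$$d_z(a)=\theta^{(t)}_z(a)\big(\overline Q^{(t)}_z(a)-\mathbb E\,\overline Q^{(t)}_z(A)\big),\qquad A\sim\theta^{(t)}_z .$$
Small perturbations leave all supports unchanged, and (1) gives $\dot J=\Gamma_t$.

The Fisher information of a pmf $\nu$ is $\sum\dot\nu^2/\nu$, summed over its support. For the period-$t$ experiment it equals
$$\sum_z\mu^{(t)}(z)\sum_a \frac{d_z(a)^2}{\theta^{(t)}_z(a)}=\Gamma_t.$$
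Passing to the recorded pair cannot increase information.

For $s>t$, split the information of $\mu^{(s)}$ as $I_1+I_2$, where $I_1$ comes from the count and $I_2$ from the label given the count. The count together with at most $n$ conditionally independent labels has information at most $I_1+nI_2$. The conditional law of the rest of the period-$s$ experiment does not depend on the perturbation. By induction, that experiment has information at most $n^{s-t}\Gamma_t$.

Consider a reward with range $r$ in an experiment with information $I$. By Cauchy–Schwarz, the derivative of its mean is at most $(r/2)\sqrt I$. The terminal reward is a function of the last experiment, so
$$\Gamma_t=\dot J\le r\sqrt{\Gamma_t}\sum_{s=0}^{T-t-1}n^{s/2}.$$
For $n\ge2$, summing the geometric series gives $\Gamma\le2(1-2^{-1/2})^{-2}r^2n^{T-1}\le24r^2n^{T-1}$. ∎

### A.2 Proof of Theorem 2

We begin with facts used in all the remaining proofs. From now on $b=0$, and $\mu^{(t)}_z\in\mathbb R^L$ denotes the vector $\mu^{(t)}(z,\cdot)$. With the convention $v(L+1)=0$, define
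$$(Rv)(\ell)=v(\ell+1)+v(1)g(\ell),\qquad A_zv=\frac znRv+\Big(1-\frac zn\Big)\langle v\rangle g.$$
Both maps preserve $\langle\cdot\rangle$, and $Re_1=g$. The map $R$ is invertible because $g(L)>0$.

Place a nonnegative vector $v=m\xi$ at count $z$, where $\xi$ is a pmf, and use arrival rate $\lambda$. Let the *flow* $F^\lambda_{zz'}(v)$ be its contribution to the next vector at count $z'$. Let $r^\lambda_z(v)$ be $m$ times the expected number of admissions. The value $\lambda=\infty$ means that every free server is filled.

**Lemma 7.**

(a) *The maps $(F^\lambda_{zz'})_{z'}$ and $r^\lambda_z/n$ are homogeneous of degree one and smooth for $v\neq0$, with derivatives of norm at most $2n$. They are linear if $z\le1$ or $\lambda=\infty$.*

(b) *We have $F^\infty_{zn}=A_z$, $F^\infty_{zz'}=0$ for $z'<n$, and $r^\infty_n(v)=nv(1)$. Put $\varepsilon_\lambda=\Pr(\mathrm{Poisson}(\lambda)<n)$. The maps in (a) differ from their $\lambda=\infty$ versions by at most $2\varepsilon_\lambda|v|$, and their derivatives differ by at most $4n\varepsilon_\lambda$.*

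(c) *If $x=1-\xi(1)>0$ and $z\ge1$, then $F^0_{nz}(v)=m\beta_z(x)\xi^+$, where $\xi^+=(R\xi-(1-x)g)/x$.*

*Proof.* Each map in (a) is a linear map of norm at most one applied to $v^{\otimes n}/\langle v\rangle^{n-1}$, with unused labels ignored. This tensor has norm $|v|$, and its derivative has norm at most $2n-1$. Rates $\lambda$ and $\infty$ give the same outcome whenever at least $n$ customers arrive, so their linear maps differ by at most $2\varepsilon_\lambda$. The formulas and the linearity claims follow directly from Section 2.2. ∎

The lemma and the chain rule give the following *limit principle*. Fix $n$, $T$, and a policy. As $\lambda\to\infty$, a policy derivative of $J$ converges to its value at $\lambda=\infty$, provided that, in the limiting model, every nonlinear flow used after the differentiated decision acts on a count of positive mass.

**The steady state.** We now prove the theorem, first with $\lambda=\infty$. At count $n$, charge 2 with probability $p$ and 3 otherwise. At other counts, charge 1. Set
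$$m=\mu(n),\qquad x=\mu(n,2)/m,\qquad w=\sum_{z<n}\frac zn\,\mu(z,2).$$
Let $W\sim\mathrm{Bin}(n,x)$. Independently, let $Y$ be $\mathrm{Poisson}(n/4)$ with probability $p$ and zero otherwise. Define
$$S(x)=\Pr(W+Y\ge n),\qquad U(x)=\mathbb E[W/n;\,W+Y\ge n],\qquad H(x)=\mathbb E[Y/n;\,W+Y<n].$$
The QPLEX recursion closes on the three variables:
$$m_+=mS(x)+1-m,\qquad m_+(1-x_+)=mU(x)+w,\qquad w_+=mH(x).\tag{5}$$

At $x=3/4$, the central limit theorem gives $(S,U,H)\to(p/2,\,3p/8,\,p/8)$ as $n\to\infty$. These quantities are affine in $p$. For large $n$ we can therefore choose $p=1/2+o(1)$ with $U+H=1/4$. Then (5) has the fixed point
$$x=\tfrac34,\qquad m=\frac1{2-S}=\tfrac47+o(1),\qquad w=mH=\tfrac1{28}+o(1).$$

**Its instability.** Let $\widetilde W\sim\mathrm{Bin}(n-1,x)$, so that $\frac d{dx}\mathbb Ef(W)=n\,\mathbb E[f(\widetilde W+1)-f(\widetilde W)]$. Let $E$ be the event $\widetilde W+Y=n-1$. At the fixed point,
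$$\kappa:=S'=n\Pr(E),\qquad U'=\mathbb E[\widetilde W+1;E]+O(1),\qquad H'=-\mathbb E[Y;E].$$
By Stirling's formula, order $\sqrt n$ values of $\widetilde W$ each contribute at least $c/n$ to $\Pr(E)$. Hence $\kappa\ge c\sqrt n$. Since $|\widetilde W-3n/4|\le n^{3/4}$ outside an event of probability $Ce^{-c\sqrt n}$, we also have $U'=(3/4+o(1))\kappa$ and $H'=-(1/4+o(1))\kappa$.

In the coordinates $(x,m,w)$, the Jacobian of (5) is therefore
$$\kappa\left[\begin{pmatrix}-1/2&0&0\\4/7&0&0\\-1/7&0&0\end{pmatrix}+o(1)\right].$$
For large $n$ it preserves the cone $\max(|\dot m|,|\dot w|)\le10|\dot x|$ and multiplies $|\dot x|$ there by at least $\kappa/3$. The image of any vector in the cone satisfies
$$\dot m=(-8/7+o(1))\dot x,\qquad\dot w=(2/7+o(1))\dot x.\tag{6}$$

**Reaching it from the empty state.** At time 0, charge 1 with probability $q$ and 3 otherwise. At time 1, charge 3 at count $n$ and 1 at counts $0<z<n$. At time 1 and count 0, charge $1,2,3$ with probabilities $\alpha_1,\alpha_2,1-\alpha_1-\alpha_2$. With $Y_0\sim\mathrm{Poisson}(n/4)$, the state at time 2 is
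$$\mu(n,1)=q,\qquad\mu(n,2)=(1-q)\big(\alpha_1+\alpha_2\Pr(Y_0\ge n)\big),\qquad w=(1-q)\alpha_2\,\mathbb E[Y_0/n;Y_0<n].$$
Equating this with the fixed point gives $(q,\alpha_1,\alpha_2)=(1/7,1/2,1/6)+o(1)$, which is feasible. Differentiating in $q$ gives
$$(\dot x_2,\dot m_2,\dot w_2)=(-49/32,\ 1/2,\ -1/24)+o(1),$$
which lies in the cone.

**The revenue.** The revenue in a period $t\ge2$ is
$$n(1-m-w)+2m\,\mathbb E\min(Y,n-W).$$
At the fixed point the expectation is $(1/8+o(1))n$. Its derivative in $x$ is $-n\Pr(\widetilde W+Y\ge n)=-(1/4+o(1))n$. By (6), the revenue in period $t\ge3$ has derivative $(2/7+o(1))n\dot x_t$, uniformly in $t$. The first three periods contribute $O(n)$. The last period therefore dominates, and
$$|\partial J/\partial q|\ge(n/4)(\kappa/3)^{T-3}.$$
Nonlinear flows are used only at count $n$, which has positive mass at all times $t\ge1$. The limit principle and (2) complete the proof. ∎

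### A.3 Proof of Theorem 3

We first prove (4). The derivative is the probability of count $z$ at time $t$, multiplied by the difference in expected remaining revenue between accepting and rejecting there. Couple the two systems by using the same uniform variable for each later decision. In each period both reject with probability at least $\delta$. After $L$ consecutive common rejections both are empty, and from then on they can be kept equal. The expected time until this happens is at most $L\delta^{-L}$, and each period earns at most $n$. This gives (4).

For (3), draw the policy uniformly from the box. Dots denote derivatives with respect to $p^{(L)}_n$. Constants depend only on $g$ and $\delta$, and $n$ is large. The symbol $\varepsilon$ denotes a bound of the form $Ce^{-cn}$. Chernoff's bound gives $\varepsilon_\lambda\le(2/e)^n$. Write
$$\mu^{(t)}_n=m_t\xi_t,\qquad\langle\xi_t\rangle=1,\qquad x_t=1-\xi_t(1).$$

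Steps 1–3 set up the argument. Step 4 shows that $\dot\xi_t$ grows, and Step 5 transfers this growth to the revenue.

#### Step 1: Bounds along the trajectory

**Lemma 8.** *For every policy in the box and all $t\ge L$, every entry of $\mu^{(t)}_n$ is at least $c$, and $1-m_t\ge c$. In particular, $x_t\in[c,1-c]$. Moreover, $\sum_{0<z<n}\mu^{(t)}_z(L)\le\varepsilon$.*

*Proof.* Put $o_t=\sum_z(z/n)\mu^{(t)}_z$ and $f_t=1-\sum_{\ell\ge2}o_t(\ell)$. Thus $f_t$ is the expected fraction of servers that are free after the departures of period $t$. The expected fraction $\alpha_t$ that is refilled is at most $(1-\delta)f_t$, and
$$o_{t+1}(\ell)=o_t(\ell+1)+\alpha_tg(\ell).$$
Both $f_{t+1}$ and $1-m_{t+1}$ are at least $1-\langle o_{t+1}\rangle=f_t-\alpha_t\ge\delta f_t$. Also $f_{t+j}\ge o_{t+j}(1)\ge o_t(j+1)$ for $1\le j<L$, so $f_t+\dots+f_{t+L-1}\ge1$. Together with $f_0=1$, these facts give $f_t\ge\delta^L/L$ for all $t$.

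Considering only acceptances with at least $n$ arrivals, we obtain
$$\mu^{(t+1)}_n(\ell)\ge\tfrac\delta2\big(o_t(\ell+1)+f_tg(\ell)\big)\ge\tfrac\delta2\big(\mu^{(t)}_n(\ell+1)+f_tg(\ell)\big).$$
Downward induction on $\ell$ bounds entry $\ell$ from below at all times $t\ge L-\ell+1$.

Finally, a customer with label $L$ has just been admitted. If the system is not full, fewer than $n$ customers arrived under acceptance. This has probability at most $\varepsilon_\lambda$. ∎

Let $G_{zz'}=F^\lambda_{zz'}-F^0_{zz'}$. The forward scheme is
$$\mu^{(t+1)}_{z'}=\sum_zF^0_{zz'}(\mu^{(t)}_z)+\sum_zp^{(t)}_zG_{zz'}(\mu^{(t)}_z).\tag{7}$$
At times $t\ge L$, Lemmas 7 and 8 give
$$G_{zn}(v)\approx A_zv\quad(0\le z\le n),\qquad G_{nz}(m\xi)\approx-m\beta_z(x)\xi^+\quad(0<z<n).\tag{8}$$
Here $\approx$ means that the difference has norm at most $\varepsilon$ times the mass of the argument, and that its derivative has norm at most $\varepsilon$. For $G_{nn}$ we used that $F^0_{nn}$ and its derivative are $O(nx_t^{n-2})$.

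#### Step 2: Coordinates

Put $\varphi_j(v)=(R^jv)(1)$. This is $v(j+1)$ plus a linear combination of $v(1),\dots,v(j)$. Hence $\varphi_0,\dots,\varphi_{L-1}$ are coordinates on $\mathbb R^L$, and $\varphi_0,\dots,\varphi_{L-2}$ are coordinates on $\{v:\langle v\rangle=0\}$. Define
$$\rho=n^{1/(4k)},\qquad N_t=\max_{0\le j\le L-2}\rho^{-j}|\varphi_j(\dot\xi_t)|.$$
Then
$$N_t\le|\dot\xi_t|\le C\rho^LN_t,\qquad|\varphi_k(\dot\xi_t)|\le Cn^{1/4}N_t.\tag{9}$$
If $k>L-2$, the last bound follows by expanding $\varphi_k$ in the coordinates.

The numbers $u_j=\varphi_j(e_1)$ satisfy the renewal equation $u_j=\sum_{i=1}^jg(i)u_{j-i}$, with $u_0=1$. If $g(\ell)$ were $g(1)(1-g(1))^{\ell-1}$ for all $\ell$, the solution would be $u_j=g(1)$ for all $j\ge1$. By the definition of $k$, we thus have $u_{k-1}=g(1)\ne u_k$. Equivalently,
$$\varphi_{k-2}(g-Rg)\ne0.\tag{10}$$

We also use the functional $\psi(v)=(R^{-1}v)(L)$. Since $R^{-1}g=e_1$ and $L\ge2$,
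$$\psi(A_zv)=(z/n)\,v(L).\tag{11}$$

Finally, define the antisymmetric bilinear map
$$[v,w]=\langle v\rangle w-\langle w\rangle v.$$
Its values have entry sum zero, and
$$[\mu^{(t+1)}_n,\dot\mu^{(t+1)}_n]=m_{t+1}^2\dot\xi_{t+1}.\tag{12}$$
For $t>L$, both $\mu^{(t+1)}$ and $\dot\mu^{(t+1)}$ are affine in $p^{(t)}$ by (7). Hence (12) is a quadratic polynomial in $p^{(t)}$. With $P_z=G_{zn}(\mu^{(t)}_z)$, its coefficients of $p_z^2$, and of $p_zp_n$ for $z<n$, are
$$H_{zz}=[P_z,\dot P_z],\qquad H_{zn}=[P_z,\dot P_n]+[P_n,\dot P_z].\tag{13}$$

#### Step 3: Excluding cancellation

For a polynomial $f$ in $p^{(t)}$, let $\|f\|$ be its $L^2$ norm under the uniform law of $p^{(t)}$.

**Lemma 9.** *Let $f$ be a real polynomial of degree at most two.*

(a) *The norm $\|f\|$ is at least $c$ times the Euclidean norm of the quadratic coefficients. If $f$ is affine, the same holds for its linear coefficients, and $\|f\|\ge c|f(0)|/\sqrt n$.*

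(b) *If $f\ne0$, then $\mathbb E(\|f\|/|f|)^{1/4}\le C$.*

*Proof.* Let $y_z=p_z-\mathbb Ep_z$. The polynomials $1$, $y_z$, $y_zy_{z'}$ for $z<z'$, and $y_z^2-\mathbb Ey_z^2$ are orthogonal, with norms at least $c$. Centering does not change the coefficients of highest degree. This proves the coefficient bounds. For affine $f$, Cauchy–Schwarz bounds $|f(0)-\mathbb Ef|$ by $\sqrt{n+1}$ times the norm of the linear coefficients, which completes (a).

The Carbery–Wright inequality [12, Theorem 8] states that a nonzero real polynomial of degree at most $d$ satisfies $\Pr(|f|\le s\|f\|)\le Cd\,s^{1/d}$ under any log-concave probability measure. The constant is absolute, and in particular independent of the dimension. Taking $d=2$ and integrating gives (b). ∎

For each $t$ with $L<t<T$, condition on $p^{(0)},\dots,p^{(t-1)}$ and consider the following polynomials in $p^{(t)}$:

- the coordinates $\varphi_0,\dots,\varphi_{L-2}$ of (12);
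- the coordinates $\varphi_0,\dots,\varphi_{L-1}$ of $\dot\mu^{(t+1)}_n$;
- the derivative $D_{t+1}$ of the revenue from periods $0,\dots,t$;
- the quadratic polynomial $h_t$ constructed in the proof of Lemma 11, when that lemma applies.

Let $Z_t$ be the maximum of 1 and the ratios $\|f\|/|f(p^{(t)})|$ over the nonzero polynomials in this list. Each of them then satisfies $|f(p^{(t)})|\ge\|f\|/Z_t$.

The list has at most $2L+1$ members, so Lemma 9(b) bounds the conditional mean of $Z_t^{1/4}$ by $C$. By iterated conditioning and Markov's inequality, with probability at least $1-e^{-T}$,
$$\prod_{L<t<T}Z_t\le C^T.\tag{14}$$
We work on this event from now on. Since $Z_t\ge1$, the bound also holds for every subproduct.

#### Step 4: Growth of the label perturbation

**Lemma 10.** *Let $L<t<T$. If the maximum defining $N_t$ is attained at some $j\ge1$, then $N_{t+1}\ge c\rho N_t/Z_t$.*

*Proof.* Homogeneity gives $DG_{nn}(v)v=G_{nn}(v)$. Subtracting a multiple of $\mu^{(t)}_n$ from $\dot\mu^{(t)}_n$ therefore leaves $H_{nn}$ unchanged. We may thus compute $H_{nn}$ with $m_t\dot\xi_t$ in place of $\dot\mu^{(t)}_n$. By (8),
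$$H_{nn}=m_t^2R\dot\xi_t+O(\varepsilon|\dot\xi_t|).$$
Lemma 8 and (9) give $|\varphi_{j-1}(H_{nn})|\ge c\rho^jN_t$. Now apply Lemma 9(a) to coordinate $\varphi_{j-1}$ of (12). ∎

**Lemma 11.** *Let $L<t\le T-2$. If $N_t=|\dot x_t|>0$, then $N_{t+2}\ge c\rho^2N_t/(Z_tZ_{t+1})$.*

*Proof.* Drop the index $t$ from $m_t,\xi_t,x_t,N_t$. Put
$$\varphi=\varphi_{k-2},\qquad v_z=\mu^{(t+1)}_z,\qquad I=\{z:\sqrt n\le z-nx\le2\sqrt n\}.$$
For $z\in I$, we have $cn\le z<n$, and Stirling's formula gives $c\le\sqrt n\,\beta_z(x)\le C$. Consequently,
$$\langle v_z\rangle\ge\delta m\beta_z(x)\ge\frac c{\sqrt n},\qquad|\dot\beta_z|=\beta_z(x)\,\frac{z-nx}{x(1-x)}\,|\dot x|\ge cN.\tag{15}$$
Define
$$B_z=[A_zv_z,A_n\dot v_n]+[A_nv_n,A_z\dot v_z],\qquad z\in I.$$
This would be the coefficient $H_{zn}$ at time $t+1$ if (8) were exact. We first bound the $B_z$ from below and then compare them with the actual coefficients.

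*The first period.* Each $B_z$ is quadratic in $p^{(t)}$. Its coefficient of $(p^{(t)}_n)^2$ is obtained by replacing $v_z,v_n$ by $G_{nz}(m\xi),G_{nn}(m\xi)$, and likewise for the derivatives. By homogeneity and antisymmetry, this coefficient does not depend on $\dot m$, so we take $\dot m=0$. Put
$$y_z=A_z\xi^+=\frac z{nx}\big(R^2\xi-(1-x)Rg\big)+\Big(1-\frac zn\Big)g,$$
and note that $\langle y_z\rangle=1$. By (8) and (9), the coefficient equals
$$-m^2\Big(\dot\beta_z\,(y_z-R^2\xi)+\beta_z\,(R^2\dot\xi+\dot y_z)\Big)+O(\varepsilon N).\tag{16}$$

For $z\in I$,
$$y_z-R^2\xi=(1-x)(g-Rg)+O(n^{-1/2}).$$
By (10) and (15), the first term in (16) has $\varphi$-value at least $cN$ in absolute value. For the second term, $\varphi(R^2\dot\xi)=\varphi_k(\dot\xi)$ and $|\varphi(\dot y_z)|\le C(|\varphi_k(\dot\xi)|+|\dot x|)$. By (9), its $\varphi$-value is $O(n^{-1/4}N)$.

The vector $(\varphi(B_z))_{z\in I}$ therefore has a $(p^{(t)}_n)^2$-coefficient of Euclidean norm at least $c\sqrt{|I|}\,N$. Let $h_t$ be the inner product of this vector with the unit vector along that coefficient. Lemma 9(a) gives
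$$\Big(\sum_{z\in I}\varphi(B_z)^2\Big)^{1/2}\ge|h_t|\ge cn^{1/4}N/Z_t.\tag{17}$$

*The second period.* Now let $P_z,H_{zz},H_{zn}$ refer to time $t+1$. Let $\Lambda$ be the largest of $|H_{nn}|$, $|H_{zz}|$, and $|H_{zn}|$ over $z\in I$. We claim that
$$|H_{zn}-B_z|\le\varepsilon\Lambda,\qquad z\in I.\tag{18}$$
This needs an argument, because $\dot v_z$ may be much larger than $N$.

Subtracting $\gamma v_z$ from $\dot v_z$ for every $z$, with a common $\gamma$, subtracts $\gamma P_z$ from $\dot P_z$. It changes none of the $H$'s or $B$'s. Since $\langle P_n\rangle\ge c$, we may assume that $\langle\dot P_n\rangle=0$. Then $H_{nn}=\langle P_n\rangle\dot P_n$, so $|\dot P_n|\le C\Lambda$.

Put $\pi_z=P_z/\langle P_z\rangle$. For $z\in I$, (13) and (15) now give
$$|\dot P_z-\langle\dot P_z\rangle\pi_n|\le C\Lambda,\qquad|\dot P_z-\langle\dot P_z\rangle\pi_z|\le C\sqrt n\,\Lambda.$$
By (8), (11), and Lemma 8, we have $\psi(\pi_n)\ge c$ and $|\psi(\pi_z)|\le\varepsilon$. Hence $|\pi_n-\pi_z|\ge c$. The two displayed estimates then give $|\langle\dot P_z\rangle|\le C\sqrt n\,\Lambda$, and so $|\dot P_z|\le C\sqrt n\,\Lambda$.

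For $z\ge cn$, the inverse
$$A_z^{-1}w=\frac nz\Big(R^{-1}w-\Big(1-\frac zn\Big)\langle w\rangle e_1\Big)$$
has norm at most $C$. By (8), the same holds for $DG_{zn}(v_z)^{-1}$. Thus $|\dot v_z|+|\dot v_n|\le C\sqrt n\,\Lambda$. Since (8) gives $|H_{zn}-B_z|\le\varepsilon(|\dot v_z|+|\dot v_n|)$, claim (18) follows.

Let $\mathcal H_j$ be the Euclidean norm of the quadratic coefficients of coordinate $\varphi_j$ of (12) at time $t+1$. Put $\mathcal H=\max_{j\le L-2}\rho^{-j}\mathcal H_j$. Then $\Lambda\le C\rho^L\mathcal H$, and (18) yields
$$\Big(\sum_{z\in I}\varphi(B_z)^2\Big)^{1/2}\le\mathcal H_{k-2}+\varepsilon\mathcal H\le2\rho^{k-2}\mathcal H.$$
Lemma 9(a) gives $N_{t+2}\ge c\mathcal H/Z_{t+1}$. Combining these bounds with (17) and $n^{1/4}=\rho^k$ proves the lemma. ∎

To start the growth, note that $\dot\mu^{(L+1)}_n=G_{nn}(\mu^{(L)}_n)$. By (7), (8), (11), and Lemma 8,
$$\psi\big([\mu^{(L+1)}_n,\dot\mu^{(L+1)}_n]\big)=\mu^{(L)}_n(L)\sum_{z<n}p^{(L)}_z\langle\mu^{(L)}_z\rangle+O(\varepsilon)\ge c.$$
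Hence $N_{L+1}\ge c\rho^{-L}$. Apply Lemmas 10 and 11 repeatedly, advancing by one or two periods each time. By (14), any two consecutive times in $[L+1,T]$ include a time $s$ with
$$|\dot\mu^{(s)}_n|\ge cN_s\ge C^{-T}\rho^{\,s-2L-1}.\tag{19}$$

#### Step 5: From labels to revenue

Put $K=\exp((\log n)^2)$, so that $\varepsilon K^L\to0$. Define
$$M_t=\max_{0\le j\le L-1}K^{-j}|\varphi_j(\dot\mu^{(t)}_n)|.$$
Then $cK^{-L}|\dot\mu^{(t)}_n|\le M_t\le|\dot\mu^{(t)}_n|$. Call $t$ *visible* if the maximum is attained at $j=0$. Let $L<t<T$.

Suppose that $t$ is not visible, and let $j\ge1$ attain the maximum. By (7) and (8), the coefficient of $p^{(t)}_n$ in $\varphi_{j-1}(\dot\mu^{(t+1)}_n)$ is $\varphi_j(\dot\mu^{(t)}_n)+O(\varepsilon K^LM_t)$. Lemma 9(a) gives
$$M_{t+1}\ge cKM_t/Z_t.\tag{20}$$

Next, $D_{t+1}$ is affine in $p^{(t)}$. Its constant term is $D_t$, because rejection earns nothing. By Lemma 7(b), its coefficient of $p^{(t)}_n$ is $n\varphi_0(\dot\mu^{(t)}_n)+O(\varepsilon K^LM_t)$. Lemma 9(a) therefore gives
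$$|D_{t+1}|\ge\frac{c|D_t|}{\sqrt n\,Z_t}\ \text{ always},\qquad|D_{t+1}|\ge\frac{cM_t}{Z_t}\ \text{ if $t$ is visible}.\tag{21}$$

Let $\tau=L+\lceil2T/\log n\rceil$, and choose $s\in\{T-\tau-1,\,T-\tau\}$ satisfying (19). Since $T\ge(\log n)^2$ and $n$ is large, $s\ge2L+1$.

If no time in $[s,T-1]$ were visible, then (14), (19), and (20) would give
$$M_T\ge C^{-T}K^{\tau-L}\ge(n^2/C)^T.$$
But $|\dot\mu^{(L+1)}|\le2$, so Lemma 7(a) gives $M_T\le|\dot\mu^{(T)}|\le(2n)^T$. This is a contradiction for large $n$.

Apply (20) up to the first visible time in $[s,T-1]$, and apply (21) from then on. With (14) and (19), we obtain
$$|D_T|\ge C^{-T}n^{-\tau/2}K^{-L}\rho^{\,T-\tau-2L-2}.$$
Because $T\ge(\log n)^2$, both $K^L$ and $n^{\tau+2L+2}$ are at most $C^T$. Hence $|D_T|\ge(c\rho)^T$, which is (3). ∎

### A.4 Proof of Corollary 4

The bound on $\Gamma$ follows from (2). Since $0\le J\le nT$, a gain of $\eta\Gamma/2$ requires $\eta\le2nT/\Gamma$.

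By Fubini's theorem and Markov's inequality, on all but a fraction $2e^{-T}$ of the segments, (3) holds on at least half of the segment. On such a segment, $J$ is a rational function with total variation at least $\delta G/2$. It therefore has at least $\delta G/(2nT)$ maximal monotone pieces. Each piece has a local maximum at one end, and each local maximum belongs to at most two pieces. ∎

### A.5 Proof of Proposition 5

First let $\lambda=\infty$. Then every customer in a system that is not full has label 1. Put
$$u_t=\mu^{(t)}(n,1),\qquad v_t=\mu^{(t)}(n,2),\qquad a_t=\sum_{z<n}p^{(t)}_z\mu^{(t)}(z),\qquad B_t(x)=\sum_{z<n}p^{(t)}_z\beta_z(x).$$
With $m_t=u_t+v_t$, $x_t=v_t/m_t$, and $p=p^{(t)}_n$, the forward scheme gives
$$\begin{aligned}u_{t+1}&=pv_t+(1-p)m_tx_t^n,\\ v_{t+1}&=pu_t+a_t,\\ a_{t+1}&=p^{(t+1)}_0(1-m_t-a_t)+(1-p)m_tB_{t+1}(x_t).\end{aligned}$$
The revenue in period $t$ is $nv_{t+1}$. Lemma 8 also holds for $\lambda=\infty$, so $m_t\ge c$ and $x_t\in[c,1-c]$ for $t\ge2$.

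Condition on $p^{(0)},\dots,p^{(t)}$. The $p^{(t+1)}_z$ are independent with a common mean. Hence $B'_{t+1}(x_t)$ has mean $O(nx_t^{n-1})=O(1)$ and variance at most
$$\sum_z\beta'_z(x_t)^2\le\max_z\beta_z(x_t)\cdot\frac n{x_t(1-x_t)}\le C\sqrt n.$$
Its conditional absolute mean is thus at most $Cn^{1/4}$.

Differentiate the recursion with respect to $p^{(2)}_n$, and put $V_t=|\dot u_t|+|\dot v_t|+n^{-1/8}|\dot a_t|$. Then $V_3\le C$, and $\mathbb EV_{t+1}\le Cn^{1/8}\,\mathbb EV_t$ for $t\ge3$. Summing the revenue derivatives proves the bound at $\lambda=\infty$.

Every count has positive mass at times $t\ge3$, so the limit principle applies to each policy in the box. Lemma 7(a) bounds the derivative uniformly in $\lambda$ and in the policy. Dominated convergence completes the proof. ∎

### A.6 Proof of Proposition 6

Let $\lambda=\infty$. At time $3j+2$ the system is full. Let $x_j$ be the probability of label 2 at that time, so that $x_0=1-q$.

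Under QPLEX, both customers stay through the rejection with probability $x_j^2$. In that case they are replaced in the next period, and their replacements have label 1 at time $3j+5$. Otherwise the system empties and is refilled one period later, with customers who have label 2 at time $3j+5$. Thus
$$x_{j+1}=1-x_j^2.$$
The first two periods together earn 2, and so does each complete cycle. For $T=3j+4$, we therefore have $J=2+2j+2x_j^2$. The point $x_0=(\sqrt5-1)/2$ is fixed, with multiplier $-(\sqrt5-1)$. Hence $|\partial J/\partial q|=2(\sqrt5-1)^{j+1}$.

In the true queue the two labels are always equal. The same reasoning gives $x_{j+1}=1-x_j$ and $J^{\rm exact}=2+2j+2x_j$, so $|\partial J^{\rm exact}/\partial q|=2$.

The only nonlinear flow used is rejection at count 2, at times when that count has mass one. The limit principle therefore applies to $J$. The function $J^{\rm exact}$ is affine in $q$ and converges pointwise as $\lambda\to\infty$, so its derivative converges too. ∎
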